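\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eq}{\triangleq}

\title{The Number of Uncorrelated Sources Resolvable from the Decentralized Power Method with Finitely Many Consensus Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
The decentralized power method and the decentralized ESPRIT algorithm are in general inconsistent when each matrix--vector product uses a finite number $P$ of consensus iterations. We determine how much of this error is unavoidable. We consider identical uniform linear subarrays of $m\ge2$ sensors and $L$ uncorrelated Gaussian sources, with the phase of each source at each subarray treated as a free unknown. We allow every estimator that reads the snapshots only through these products, with any weights and any further processing. On sufficiently large line and grid networks the threshold is exact. Let $\Delta_P$ be the number of other nodes within $P$ hops of an interior node. If $L\ge(2m-1)\Delta_P$, the average mean square error of every such direction-of-arrival estimator stays bounded away from zero as the number of snapshots $N$ grows. If $L<(2m-1)\Delta_P$, some such estimator has mean square error $O(1/N)$ at almost every parameter value. On an arbitrary network, the second conclusion holds for $L\le(2m-2)(\rho-1)$ and the first for $L>(2m+\frac12)(\rho+1)$, where $\rho$ is the maximum average degree of the $P$-hop graph. The estimators are algebraic, and we do not bound their computational cost.}

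\medskip
{\small\noindent\textbf{keywords:} decentralized DOA estimation, power method, averaging consensus, partly calibrated arrays, identifiability, lower bounds.}

\section{Introduction}

In a sensor network without a fusion center, the covariance between two nodes can be computed only if their snapshots are brought together. Averaging consensus (AC) protocols \cite{xiao} move information by one hop per iteration. The decentralized power method (d-PM) \cite{scaglione} runs one AC instance per snapshot in every multiplication by the sample covariance matrix. The number $P$ of iterations in these instances therefore governs its communication cost.

Suleiman, Pesavento and Zoubir \cite{source} showed that the d-PM computes the eigenvectors of the Hadamard product of the sample covariance matrix and a mask that depends on $P$. They derived first order error expressions for the d-PM and for direction-of-arrival (DOA) estimation with the decentralized ESPRIT (d-ESPRIT) algorithm. For finite $P$, both contain a term that does not decrease with the number of snapshots. Their analysis concerns two particular algorithms. It leaves open whether better weights or better processing could remove the error floor, or whether the mask has destroyed the required information.

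The two extreme cases have been studied. Consider $K$ identical uniform linear subarrays of $m$ sensors with unknown displacements. Given the whole covariance matrix, ESPRIT \cite{roy} and the rank reduction estimators \cite{rare,see} handle up to $K(m-1)$ sources. Given only its diagonal blocks, which corresponds to $P=0$, identical subarrays identify no more uncorrelated sources than one subarray does \cite{noncoherent}. That work is the closest to ours. Finite-time consensus, as used in \cite{fan}, removes the floor, but it needs at least as many iterations as the diameter of the network. The decentralized eigendecomposition methods of \cite{deepca,aguie} treat a different setting, in which every node holds a complete matrix and the average of these matrices is decomposed.

For intermediate $P$, the available covariances form a tensor with missing fibers. Sufficient conditions for the uniqueness of decompositions of such tensors are given in \cite{fiber}, and a general criterion based on secant varieties is given in \cite{mm}. These results concern the uniqueness of all factors, whereas the DOAs can be determined even when the subarray phases are not. Necessary counting conditions for direction dependent calibration appear in \cite{mouri}. We know of no earlier matching necessary and sufficient conditions for DOA estimation with a given number $P\ge1$ of iterations in a large network.

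Our main contribution is such a condition, for uncorrelated sources and free subarray phases. On a sufficiently large line or grid, the largest number of sources whose DOAs can be estimated consistently from the products of the d-PM, at almost every parameter value, is exactly
\[
(2m-1)\Delta_P-1 .
\]
Here $\Delta_P=2P$ on the line and $\Delta_P=2P(P+1)$ on the square grid. Above this number, an error floor is unavoidable. Up to it, the floor can be removed, with a value of $P$ that does not grow with the network. For a long line of two-sensor subarrays the limit is $6P-1$ sources, whereas ESPRIT applied to a group of subarrays with completely known covariance handles $P+1$. The second contribution is a pair of bounds for every topology. They place the threshold between $(2m-2)(\rho-1)$ and $(2m+\frac12)(\rho+1)$, where $\rho$ is the maximum average degree of the $P$-hop graph.

Several ingredients come from other areas. Adding nodes one at a time is standard in rigidity theory, and the comparison of two solutions through a common normal vector follows Connelly \cite{connelly}. The hypersurface in Lemma~\ref{lem:node} is a complexified Minkowski sum of circles. Such sums and their support functions are studied in \cite{disco}. The filter in Appendix~\ref{apx:lower} is that of the matrix pencil method \cite{hua}, and Lemma~\ref{lem:segre} is a version of a theorem of B.~Segre \cite{calabri}. The operators in Appendix~\ref{apx:upper} are modeled on the current algebra action in fusion products \cite{feigin}.

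Section~\ref{sec:model} states the model, and Section~\ref{sec:local} defines the class of estimators. The exact threshold is derived in Section~\ref{sec:exact} and the general bounds in Section~\ref{sec:general}. Section~\ref{sec:examples} evaluates the results for specific networks.

We write $(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^H$ for the transpose, conjugate and conjugate transpose, $\odot$ and $\otimes$ for the Hadamard and Kronecker products, $\jmath=\sqrt{-1}$, and $\C^\times=\C\setminus\{0\}$. A property holds \emph{generically} on an irreducible variety if it holds on a nonempty Zariski open subset. Closures of complex sets are Zariski closures, and their dimensions are complex. We use the standard facts that images of algebraic maps are constructible, that the dimension of a constructible set is at most that of its image plus the largest fiber dimension, and that dominant maps over $\C$ are generically submersive \cite{harris}.

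\section{Measurement Model}\label{sec:model}

Each of $K$ nodes carries a uniform linear subarray of $m\ge2$ sensors. The subarrays have the same orientation and the same spacing $d\le1$, measured in half wavelengths. Node $k$ observes
\begin{equation}
\bm x_k(t)=\sum_{l=1}^L u_{kl}\,[1,z_l,\dots,z_l^{m-1}]^T s_l(t)+\bm n_k(t),\qquad t=1,\dots,N,
\end{equation}
where $z_l\eq e^{\jmath\pi d\sin\theta_l}$, $u_{kl}\eq e^{\jmath\phi_{kl}}$ and $-\pi/2<\theta_1<\dots<\theta_L<\pi/2$. Two assumptions hold throughout.
\begin{itemize}
\item[A1:] The signals and the noise are circular Gaussian, and independent over time and of each other. The sources are uncorrelated with unknown powers $p_l>0$, and their number $L$ is known. The noise is spatially white with a fixed variance $\sigma^2>0$.
\item[A2:] The phases $\phi_{kl}\in[0,2\pi)$ are free unknown parameters.
\end{itemize}
In \cite{source}, $\phi_{kl}=\pi\bm\xi_k^T\bm\kappa_l$, where $\bm\xi_k\in\R^2$ is the unknown position of subarray $k$ and $\bm\kappa_l=[\sin\theta_l,\cos\theta_l]^T$. The d-ESPRIT algorithm does not use this relation. Section~\ref{sec:reduction} explains how our results carry over to that model.

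Let $\bm R$ and $\hat{\bm R}$ be the true and sample covariance matrices of all $M=mK$ sensors, with $m\times m$ blocks $\bm R_{ij}$ and $\hat{\bm R}_{ij}$. Each block of $\bm R-\sigma^2\bm I$ is Toeplitz and is described by $r\eq2m-1$ lags,
\begin{equation}\label{eq:y}
y_{ij\tau}\eq\sum_{l=1}^Lp_lz_l^\tau\,\frac{u_{il}}{u_{jl}},\qquad|\tau|\le m-1 .
\end{equation}
For $i=j$ the lags do not depend on the node, and we denote them by $y_{0\tau}\eq\sum_lp_lz_l^\tau$.

\section{The Decentralized Power Method and Local Estimators}\label{sec:local}

Let $\bm W$ be the weighting matrix of the AC protocol. To multiply a vector $\bm v$ by $\hat{\bm R}$, the d-PM applies $P\ge1$ AC iterations to the scalars $\bm x_j^H(t)\bm v_j$, for each $t$. Node $i$ then obtains
\begin{equation}\label{eq:product}
K\sum_{j=1}^K[\bm W^P]_{ij}\,\hat{\bm R}_{ij}\bm v_j .
\end{equation}
Thus the d-PM is the power method for $\tilde{\bm R}(P)=K(\bm W^P\otimes\bm1_m\bm1_m^T)\odot\hat{\bm R}$ \cite[Theorem~1]{source}.

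Let $\HH$ be the \emph{$P$-hop graph}, which joins two distinct nodes when their distance in the network is at most $P$. We call an estimator \emph{local} if it is a possibly randomized function of the blocks $\hat{\bm R}_{ij}$ for which $i=j$ or $\{i,j\}$ is an edge of $\HH$.

Every algorithm that reads the snapshots only through products of the form (\ref{eq:product}) is local. This remains true if $\bm W^P$ is replaced by a product of $P$ different weighting matrices or by a graph filter of degree $P$. The number of products may be unlimited, their inputs and weights may depend on earlier outputs, and all other steps may be exact and centralized. Schemes that relay snapshots over more than $P$ hops, or that carry the AC state of each snapshot from one product to the next, are not covered.

Conversely, suppose that $\bm W$ is positive on the links and on the diagonal. Then $\bm W^P$ is positive on the edges of $\HH$ and on the diagonal, so every local estimator can be computed from the eigenvalues and eigenvectors of $\tilde{\bm R}(P)$. Local estimators therefore describe exactly what can be obtained from the products of the d-PM.

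For an estimator $\hat{\bm\theta}\in[-\pi/2,\pi/2]^L$, let $\MSE_N(\bm\theta,\bm p,\bm\phi)\eq\E\|\hat{\bm\theta}-\bm\theta\|^2$ be its mean square error (MSE).

\begin{defn}
The number $L$ is \emph{resolvable} if some local estimator, which does not use $\sigma^2$, has $\MSE_N=O(1/N)$ at Lebesgue almost every $(\bm\theta,\bm p,\bm\phi)$. It is \emph{unresolvable} if, for every nonempty bounded open set $\mathcal O$ of values of $(\bm\theta,\bm p)$, there are $c>0$ and $N_0$ such that
\begin{equation}\label{eq:floor}
\int_{\mathcal O}\int_{[0,2\pi)^{KL}}\MSE_N(\bm\theta,\bm p,\bm\phi)\,\frac{d\bm\phi}{(2\pi)^{KL}}\,d\bm\theta\,d\bm p\ \ge\ c
\end{equation}
for all $N\ge N_0$ and all local estimators, including those that know $\sigma^2$ and $\mathcal O$.
\end{defn}

By dominated convergence, (\ref{eq:floor}) rules out consistency almost everywhere. In particular, the two properties exclude each other.

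\section{The Exact Threshold for Line and Grid Networks}\label{sec:exact}

We first reduce both properties to statements about the map (\ref{eq:y}). We then find what a single node contributes and add these contributions over the network.

\subsection{Reduction to Algebraic Conditions}\label{sec:reduction}

We let $\eta=(\bm p,\bm z,\bm u)$ range over the complex torus $\TT\eq(\C^\times)^{L(K+2)}$. Let $Y(\eta)$ collect the lags $y_{0\tau}$ and the lags $y_{ij\tau}$ for both orientations of each edge of $\HH$. Let $Y^\circ$ be $Y$ without $y_{00}$, which is the only entry confounded with $\sigma^2$. A Laurent polynomial $g$ on $\TT$ is \emph{determined} if there is a nonempty Zariski open set $U\subset\TT$ such that
\[
\eta,\eta'\in U,\quad Y^\circ(\eta)=Y^\circ(\eta')\quad\Longrightarrow\quad g(\eta)=g(\eta').
\]
We say that the DOAs are determined if the coefficients of $\prod_l(z-z_l)$ are determined.

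\begin{lem}\label{lem:stat}
Under Assumptions A1 and A2, the following hold.
\begin{itemize}
\item[(a)] Every determined $g$ has a local estimator whose error is $O(N^{-1/2})$ in probability at almost every parameter value. If the DOAs are determined, then $L$ is resolvable. In both cases the exceptional parameters lie in the zero set of a nonzero Laurent polynomial.
\item[(b)] If the DOAs, or a lag $y_{ij\tau}$, are determined for $L$ sources, then they are determined for fewer sources.
\item[(c)] If the Jacobian of $Y$ with respect to $(\bm p,\bm u)$ has full row rank at some point of $\TT$, then $L$ is unresolvable.
\end{itemize}
\end{lem}
\begin{proof}
See Appendix~\ref{apx:stat}.
\end{proof}

Both conclusions have counterparts in the geometric model $\phi_{kl}=\pi\bm\xi_k^T\bm\kappa_l$. For almost every $\bm\theta$, the vectors $\bm\kappa_l$ satisfy no nontrivial integer relation. Distinct monomials in $\bm u$ are then distinct complex exponentials in $\bm\xi$. A nonzero Laurent polynomial in $\bm u$ is thus a nonzero analytic function of $\bm\xi$, and the estimators in (a) succeed for almost every $(\bm\theta,\bm p,\bm\xi)$.

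For the converse, place the subarrays independently and uniformly in a square, and let its side tend to infinity. The mean of every nonconstant monomial in $\bm u$ tends to zero, so the phases become uniformly distributed. For a fixed estimator and fixed $N$, the MSE is bounded and continuous in the phases. Its average over the positions, integrated over $\mathcal O$, therefore tends to the left side of (\ref{eq:floor}). Hence the floor applies to widely scattered subarrays. We do not claim it for an estimator that fits the planar geometry when the positions are fixed and $N\to\infty$ first.

\subsection{The Contribution of One Node}

Consider a node $k$ and a set $S$ of $\delta\ge1$ of its neighbors in $\HH$. Put $n=r\delta$ and define vectors in $\C^n$ by
\begin{equation}\label{eq:ab}
\bm a_l\eq\big[p_lz_l^\tau u_{jl}^{-1}\big]_{j\in S,\,|\tau|<m},\qquad
\bm b_l\eq\big[p_lz_l^\tau u_{jl}\big]_{j\in S,\,|\tau|<m}.
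\end{equation}
With $v_l=u_{kl}$, the lags $y_{kj\tau}$ and $y_{jk\tau}$ for $j\in S$ form the vector
\begin{equation}\label{eq:f}
f(\bm v)\eq\Big(\sum_{l=1}^Lv_l\bm a_l,\ \sum_{l=1}^Lv_l^{-1}\bm b_l\Big)\in\C^{2n},\qquad\bm v\in(\C^\times)^L .
\end{equation}
A family $(\bm a_l,\bm b_l)_{l=1}^L$ is in \emph{general position} if any $n$ of the $\bm a_l$, and any $n$ of the $\bm b_l$, are linearly independent. The family (\ref{eq:ab}) is generically in general position, because the terms in the Leibniz expansion of each determinant are distinct monomials.

The next lemma is the origin of the threshold. With $2n$ unknown phases, the node can absorb any small change of the other parameters. With one phase fewer, its data are confined to a hypersurface, and this hypersurface reveals every DOA.

\begin{lem}\label{lem:node}
Let $n\ge2$, and let $(\bm a_l,\bm b_l)_{l=1}^L$ be in general position.
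\begin{itemize}
\item[(a)] If $L\ge2n$, the Jacobian of $f$ generically has rank $2n$.
\item[(b)] If $L=2n-1$, the Jacobian generically has rank $L$, so the closure $V$ of the image of $f$ is an irreducible hypersurface. A generic $\bm v$ is the only preimage of $f(\bm v)$.
\item[(c)] If $L=2n-1$ and a second family $(\bm a'_l,\bm b'_l)_{l=1}^L$ in general position gives the same $V$, then after relabeling $\bm a'_l\bm b_l'^T=\bm a_l\bm b_l^T$ for all $l$.
\end{itemize}
\end{lem}

\begin{proof}
Up to nonzero factors, the columns of the Jacobian are $(v_l\bm a_l,-v_l^{-1}\bm b_l)$. Expand the determinant of $2n$ such columns along the first $n$ rows. Different choices of the $n$ columns assigned to these rows give different monomials in $\bm v$, with nonzero coefficients. This proves (a).

Now let $L=2n-1$, and append the column $(\bm a_i,\bm0)$ to the Jacobian. The same expansion has one monomial $\prod_{l\in I}v_l\prod_{l\notin I}v_l^{-1}$ for each set $I$ of $n-1$ indices. Its coefficient is nonzero when $i\notin I$. Hence, for generic $\bm v$, the Jacobian has rank $L$ and its range contains none of the vectors $(\bm a_i,\bm0)$.

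For generic $\bm v$, the point $f(\bm v)$ is also a smooth point of $V$. Let $(\bm\alpha,\bm\beta)\ne\bm0$ annihilate the tangent space there. Then
\begin{equation}\label{eq:normal}
v_l\,\bm\alpha^T\bm a_l=v_l^{-1}\bm\beta^T\bm b_l\quad\text{and}\quad\bm\alpha^T\bm a_l\ne0,\qquad l=1,\dots,L.
\end{equation}
If $f(\bm v')=f(\bm v)$, the range of the Jacobian at $\bm v'$ lies in the same tangent space. Thus $\bm v'$ also satisfies (\ref{eq:normal}), and $v_l'=\pm v_l$. The terms $v_l\bm a_l$ with $v'_l=-v_l$ then sum to zero, which for generic $\bm v$ happens only if there are no such terms. This proves (b).

By (\ref{eq:normal}), each normal direction arises from at most $2^L$ generic points $\bm v$. Since $L$ equals the dimension of the projective space of directions, the normals $(\bm\alpha,\bm\beta)$ form a Zariski dense subset of $\C^{2n}$.

In the situation of (c), let $f'$ be the map of the second family. For generic $\bm v$ we have $f(\bm v)=f'(\bm v')$ for some $\bm v'$, and the equalities in (\ref{eq:normal}) hold for the primed quantities with the same normal. Applying the normal to $f(\bm v)=f'(\bm v')$ gives
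\[
\sum_lv_l\,\bm\alpha^T\bm a_l=\sum_lv'_l\,\bm\alpha^T\bm a'_l .
\]
By (\ref{eq:normal}), the squares of these summands are $q_l\eq(\bm\alpha^T\bm a_l)(\bm\beta^T\bm b_l)$ and $q'_l\eq(\bm\alpha^T\bm a'_l)(\bm\beta^T\bm b'_l)$. The product of $\sum_l\pm\sqrt{q_l}+\sum_l\pm\sqrt{q'_l}$ over all choices of signs is a polynomial in $(\bm\alpha,\bm\beta)$. It vanishes on a dense set, and hence identically. For suitable square roots in an algebraic closure of the field $\C(\bm\alpha,\bm\beta)$, we therefore have
\begin{equation}\label{eq:roots}
\sum_l\sqrt{q_l}=\sum_l\sqrt{q'_l}.
\end{equation}
Each $q_l$ and $q'_l$ is a nonzero squarefree polynomial. Nonproportional squarefree polynomials lie in different classes modulo squares, so their square roots are linearly independent over $\C(\bm\alpha,\bm\beta)$ by Kummer theory. The $q_l$ are pairwise nonproportional because $n\ge2$. By (\ref{eq:roots}), each $q_l$ is proportional to at least one of the $q'_i$, and by counting to exactly one. Equation (\ref{eq:roots}) then shows that the two are equal. This proves (c).
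\end{proof}

\subsection{The Threshold}

Fix an ordering of the nodes. An \emph{earlier neighbor} of a node is a neighbor in $\HH$ that precedes it.

\begin{thm}\label{thm:order}
Let Assumptions A1 and A2 hold, and let $\delta\ge1$ be an integer.
\begin{itemize}
\item[(a)] If every node has at most $\delta$ earlier neighbors, then every $L\ge2r\delta$ is unresolvable.
\item[(b)] If all but $K_0$ nodes have at least $\delta$ earlier neighbors and $K\ge2r\delta(K_0+2)$, then every $L<2r\delta$ is resolvable.
\end{itemize}
\end{thm}

\begin{proof}
(a) Group the entries of $Y$ as follows: first the $y_{0\tau}$, and then, node by node, the lags between that node and its earlier neighbors. Group the variables as $\bm p$, followed by the $u_{kl}$ of each node. The Jacobian is block lower triangular. Its first diagonal block is the $r\times L$ matrix $[z_l^\tau]$, which has rank $r$ when the $z_l$ are distinct. The other diagonal blocks generically have full row rank by Lemma~\ref{lem:node}(a). Hence Lemma~\ref{lem:stat}(c) applies.

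(b) By Lemma~\ref{lem:stat}(a) and (b), it suffices to show that the DOAs are determined for $L=2r\delta-1$. Call the $K-K_0$ nodes with at least $\delta$ earlier neighbors \emph{regular}. For each regular node $k$, fix a set $S_k$ of $\delta$ earlier neighbors. Let $U_0\subset\TT$ be the set on which, for every regular $k$, the family (\ref{eq:ab}) is in general position and the Jacobian of $f$ has rank $L$ at $v_l=u_{kl}$. This set is Zariski open, and it is nonempty by Lemma~\ref{lem:node}(b).

Say that $\eta,\eta'\in U_0$ \emph{agree at $k$} if they give the same set of matrices $\{\bm a_l\bm b_l^T\}_{l=1}^L$ for $S_k$. Define the constructible set
\[
Z\eq\{(\eta,\eta')\in U_0\times U_0:\ Y^\circ(\eta)=Y^\circ(\eta'),\ \text{and $\eta,\eta'$ agree at no regular node}\}.
\]
We bound $\dim Z$ by adding coordinates in the order of the nodes. The coordinates $(\bm p,\bm z,\bm p',\bm z')$ contribute at most $4L$. A node that is not regular contributes at most $2L$.

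At a regular node, fix all earlier coordinates of a point of $Z$. They define maps $f,f'$ and irreducible hypersurfaces $V,V'$ of dimension $L$. These hypersurfaces differ by Lemma~\ref{lem:node}(c), so $\dim(V\cap V')\le L-1$. The new coordinates $(\bm v,\bm v')$ satisfy $f(\bm v)=f'(\bm v')\in V\cap V'$. Both maps have finite fibers on the sets where their Jacobians have rank $L$. Thus a regular node contributes at most $L-1$, and
\[
\dim Z\le4L+2LK_0+(L-1)(K-K_0).
\]
Since $K\ge(L+1)(K_0+2)$, we obtain
\[
\dim\TT-\dim Z\ \ge\ K-2L-(L+1)K_0\ >\ 0 .
\]
Remove from $U_0$ the closure of the projection of $Z$ to the first factor. The remaining set $U$ is nonempty and Zariski open. Any $\eta,\eta'\in U$ with the same $Y^\circ$ agree at some regular node. After relabeling, $\bm a'_l$ is then proportional to $\bm a_l$. The ratio of the entries at consecutive lags gives $z'_l=z_l$.
\end{proof}

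On lattices the two parts of Theorem~\ref{thm:order} meet. Consider the network with nodes $\{1,\dots,s\}^\nu$ and links between nearest neighbors, so that $\nu=1$ is a line and $\nu=2$ is a square grid. Let $\Delta_P$ be the number of nonzero points of $\Z^\nu$ with $\ell_1$ norm at most $P$.

\begin{thm}\label{thm:lattice}
Under Assumptions A1 and A2, the following hold on this network for every $P\ge1$.
\begin{itemize}
\item[(a)] For every side length $s$, every $L\ge(2m-1)\Delta_P$ is unresolvable.
\item[(b)] If $s\ge2(2m-1)\Delta_P(\nu P+1)$, every $L<(2m-1)\Delta_P$ is resolvable. On the line, it suffices that $K\ge2(2m-1)P(P+2)$.
\end{itemize}
\end{thm}

\begin{proof}
The hop distance is the $\ell_1$ distance. Order the nodes lexicographically and put $\delta=\Delta_P/2$. Exactly one of two opposite nonzero vectors is lexicographically negative. Hence every node has at most $\delta$ earlier neighbors, with equality if all its coordinates lie in $[P+1,s-P]$. Thus $K_0\le2\nu Ps^{\nu-1}$, and on the line $K_0\le P$. Both claims follow from Theorem~\ref{thm:order}.
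\end{proof}

On a sufficiently long line, the smallest $P\ge1$ that resolves $L$ sources is therefore
\begin{equation}\label{eq:pmin}
P_{\min}=\Big\lfloor\frac{L}{4m-2}\Big\rfloor+1 .
\end{equation}
By comparison, exact averaging on the line takes at least $K-1$ iterations. Note also that part (a) holds for every noise level and every network size. Neither a higher signal-to-noise ratio nor additional nodes can make up for a missing iteration.

On the line, the same threshold governs the eigendecomposition itself.

\begin{thm}\label{thm:eig}
Let Assumptions A1 and A2 hold on a line with $K\ge2(2m-1)P(P+2)$ nodes. If $L<2(2m-1)P$, some local estimator of the whole matrix $\bm R-\sigma^2\bm I$, and hence of the signal subspace, has error $O(N^{-1/2})$ in probability at almost every parameter value. If $2(2m-1)P\le L\le K$, no local estimator of the signal subspace is consistent almost everywhere.
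\end{thm}
\begin{proof}
See Appendix~\ref{apx:eig}.
\end{proof}

\section{Bounds for Arbitrary Networks}\label{sec:general}

The bounds of this section need no assumption on the size or the topology of the network. The \emph{maximum average degree} of $\HH$ is
\[
\rho\eq\max\{2E/k:\ \HH\text{ has a subgraph with $k\ge1$ nodes and $E$ edges}\}.
\]
If every node has the same number of other nodes within $P$ hops, then $\rho$ is that number.

\begin{thm}\label{thm:lower}
Let Assumptions A1 and A2 hold. If $\HH$ has a subgraph with $k$ nodes and $E$ edges such that
\begin{equation}\label{eq:count}
(L-1)(k+1)\le4(m-1)E-2,
\end{equation}
then $L$ is resolvable. In particular, every $L\le(2m-2)(\rho-1)$ is resolvable.
\end{thm}
\begin{proof}
See Appendix~\ref{apx:lower}.
\end{proof}

\begin{thm}\label{thm:upper}
Under Assumptions A1 and A2, every $L>(2m+\frac12)(\rho+1)$ is unresolvable.
\end{thm}
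\begin{proof}
See Appendix~\ref{apx:upper}.
\end{proof}

The ratio of the two bounds tends to one as $m$ and $\rho$ grow, uniformly over all networks. In that regime the threshold is asymptotic to $2m\rho$, which in a homogeneous network is about twice the number of sensors within $P$ hops of a node. The eigenvalues of $\bm W$, which govern the errors of the d-PM and the d-ESPRIT algorithm in \cite{source}, do not enter either bound.

Neither theorem follows from comparing the numbers of equations and unknowns. Surplus equations may be dependent or may admit several isolated solutions. Surplus unknowns need not affect the DOAs.

\section{Examples}\label{sec:examples}

Table~\ref{tab} evaluates Theorem~\ref{thm:lattice} for two-sensor subarrays. Its first row is the limit of ESPRIT on $P+1$ consecutive nodes of a line, which is the largest group whose covariance matrix is completely available.

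\begin{table}[h]
\centering
\begin{tabular}{l|ccc|c}
 & $P=1$ & $P=2$ & $P=3$ & general $P$\\ \hline
Line, ESPRIT on one group & 2 & 3 & 4 & $P+1$\\
Line, exact limit & 5 & 11 & 17 & $6P-1$\\
Square grid, exact limit & 11 & 35 & 71 & $6P(P+1)-1$
\end{tabular}
\caption{Numbers of resolvable sources for $m=2$ on sufficiently large networks.}
\label{tab}
\end{table}

For instance, with one AC iteration a line of $18$ two-sensor subarrays resolves five sources, and no line of such subarrays resolves six.

The network simulated in \cite{source} has $K=6$, $m=2$ and seven links. With three sources, the d-ESPRIT algorithm shows an error floor there for $P=10$, $20$ and $30$. For $P=1$, condition (\ref{eq:count}) reads $7(L-1)\le26$, so this network resolves four sources with a single iteration. This is a statement about almost every parameter value, and it does not certify the particular equal-power scenario of those simulations.

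The exclusion of a null set is necessary. If all nodes have the same phases, every block $\bm R_{ij}$ carries the same lags, and the covariance matrix contains no more information about the DOAs than that of one subarray.

\section{Conclusions}

For uncorrelated sources and free subarray phases, we have determined when the error floor found in \cite{source} can be removed without more AC iterations. On large line and grid networks this is possible, at almost every parameter value, exactly when $L<(2m-1)\Delta_P$. On every network, the threshold lies between $(2m-2)(\rho-1)$ and $(2m+\frac12)(\rho+1)$. Our estimators evaluate rational functions whose existence is proved by algebraic geometry. We have not bounded their degrees, the constants in their MSE, or the height of the floor in (\ref{eq:floor}). Efficient algorithms near the threshold, the exact threshold on general graphs, and the case of correlated sources are not settled here.

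\appendix

\section{Proof of Lemma~\ref{lem:stat}}\label{apx:stat}

A nonzero Laurent polynomial in $(\bm p,\bm z,\bm u)$ is a nonzero real analytic function of $(\bm\theta,\bm p,\bm\phi)$, because each of its variables ranges independently over an infinite set. It therefore vanishes only on a null set of these parameters.

\emph{(a)} Consider the projection from the closure of $(Y^\circ,g)(U)$ to the closure of $Y^\circ(U)$. It is dominant and generically injective. Over $\C$, such a map is birational. Hence $g=g_1(Y^\circ)/g_2(Y^\circ)$ for polynomials $g_1,g_2$ with $g_2\circ Y^\circ\not\equiv0$.

Each entry of $Y^\circ$ is an entry of an available block of $\bm R$. Let $\hat Y$ consist of the corresponding entries of $\hat{\bm R}$, so that $\E\|\hat Y-Y^\circ\|^2=O(1/N)$. The estimator $g_1(\hat Y)/g_2(\hat Y)$ has the stated error wherever $g_2(Y^\circ)\ne0$.

To estimate the DOAs, estimate the coefficients of $\prod_l(z-z_l)$ in this way and compute the roots $\hat z_l$. Clip $\arg(\hat z_l)/(\pi d)$ to $[-1,1]$, apply the arcsine and sort. Return a fixed value if any step is undefined. The true roots are simple and satisfy $|\arg z_l|<\pi d\le\pi$. The estimator is therefore exact at $Y^\circ$, Lipschitz near $Y^\circ$ and bounded everywhere. It follows that $\|\hat{\bm\theta}-\bm\theta\|\le C\|\hat Y-Y^\circ\|$, with $C$ depending on the parameters but not on $N$. Thus $\MSE_N=O(1/N)$.

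\emph{(b)} Fix the parameters of the last source at their values in some point of $U$. The corresponding slice of $U$ is a nonempty Zariski open set for $L-1$ sources. If two points of the slice have the same data, they still do after the fixed source is added to both. They then have the same polynomial $\prod_l(z-z_l)$, or the same lag. Cancel the common factor, or the common term, and repeat.

\emph{(c)} Suppose that (\ref{eq:floor}) fails for some $\mathcal O$. Then the integral tends to zero for some local estimators along some sequence $N\to\infty$. Along a further subsequence, $\MSE_N\to0$ on a set $\mathcal C$ of full measure in $\mathcal O\times[0,2\pi)^{KL}$.

For real $(\bm\theta,\bm p,\bm\phi)$, the vector $Y$ lies in the real vector space defined by $y_{ji,-\tau}=y_{ij\tau}^*$ and $y_{0,-\tau}=y_{0\tau}^*$. The complexification of this space is the whole data space. The derivatives of $Y$ with respect to $(\bm p,\bm\phi)$ are nonzero multiples of those with respect to $(\bm p,\bm u)$. By the hypothesis, they span this real space at almost every point. Near such a point of $\mathcal O\times(0,2\pi)^{KL}$, the functions $(\bm\theta,Y)$ can be completed to a smooth coordinate system. By Fubini's theorem, $\mathcal C$ contains two points with the same $Y$ and with DOA vectors $\bm\theta\ne\bm\theta'$. Their covariance matrices $\bm R$ and $\bm R'$ are positive definite and have the same available blocks.

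The other blocks affect the distribution of the available sample blocks, so it remains to show that the two distributions do not separate. By the complex Wishart formula, for $N\ge M$ the Hermitian matrix $\bm G=\sqrt N(\bm R^{-1/2}\hat{\bm R}\bm R^{-1/2}-\bm I)$ has a density proportional to
\[
\det(\bm I+\bm G/\sqrt N)^{N-M}\,e^{-\sqrt N\,\Tr[\bm G]}\qquad\text{on }\bm G\succ-\sqrt N\bm I .
\]
This function tends to $e^{-\Tr[\bm G^2]/2}$ uniformly on compact sets. The distributions are tight, since $\E\,\Tr[\bm G^2]=M^2$. Hence the normalized densities converge pointwise, and by Scheff\'e's lemma the distributions converge in total variation.

Consequently, under each of the two parameter values, the available blocks of $\sqrt N(\hat{\bm R}-\bm R)$ converge in total variation to a Gaussian vector with an everywhere positive density. The integral of the minimum of the two densities of the available data thus tends to some $\omega>0$. Since $\|\hat{\bm\theta}-\bm\theta\|^2+\|\hat{\bm\theta}-\bm\theta'\|^2\ge\frac12\|\bm\theta-\bm\theta'\|^2$, the sum of the two MSEs has lower limit at least $\frac\omega2\|\bm\theta-\bm\theta'\|^2$. This contradicts the definition of $\mathcal C$. \qed

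\section{Proof of Theorem~\ref{thm:eig}}\label{apx:eig}

For the first claim, by Lemma~\ref{lem:stat}(a) and (b), it suffices to show that the lags $y_{ij\tau}$ of all pairs of nodes are determined when $L=2rP-1$. We continue the proof of Theorem~\ref{thm:order}(b) with $\delta=P$, so that each $S_k$ is a window of $P$ consecutive nodes. Shrink $U$ so that two further generic conditions hold.
\begin{itemize}
\item[(i)] No nonempty subsum of $\sum_lp_lz_l$ is zero.
\item[(ii)] For every window $S$ of $P$ consecutive nodes and every node $k$ immediately to its left or right, the vector $[u_{kl}]_l$ is the only preimage of its image under the map (\ref{eq:f}).
\end{itemize}
Condition (ii) is constructible, and it holds generically by Lemma~\ref{lem:node}(b).

Let $\eta,\eta'\in U$ have the same $Y^\circ$. They agree at some regular node $k$. The entries of $\bm a_l\bm b_l^T$ are $p_l^2z_l^{\tau+\tau'}u_{jl}/u_{il}$ with $i,j\in S_k$. After relabeling, it follows that $z'_l=z_l$, that $p'_l=\pm p_l$, and that $u'_{jl}/u_{jl}$ does not depend on $j\in S_k$. Equality of $y_{01}$ and condition (i) give $\bm p'=\bm p$.

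Multiplying all $u'_{jl}$ of one source by a constant changes no lag. We may therefore assume that $\bm u'$ and $\bm u$ coincide on $S_k$. A node next to a window is within $P$ hops of all its nodes, so condition (ii) for $\eta$ extends the equality to that node. Sliding the window in both directions gives $\bm u'=\bm u$, and all lags coincide.

For $L\le K$, the matrix $[u_{kl}]$ has rank $L$ almost everywhere. Then $\bm R-\sigma^2\bm I$ has rank $L$, and the projector onto its $L$ leading eigenvectors is locally Lipschitz under Hermitian perturbations. This gives the statement on the signal subspace.

For the second claim, the same rank condition shows that the steering matrix has full column rank after the last sensor of every subarray is deleted. ESPRIT \cite{roy} is then exact and continuous at the true signal subspace. A local subspace estimator that is consistent almost everywhere would give a local DOA estimator with the same property. This contradicts Theorem~\ref{thm:lattice}(a). \qed

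\section{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}

We use a form of Segre's theorem on projections \cite{calabri}. We include a proof because the centers of projection here may lie on the variety being projected.

\begin{lem}\label{lem:segre}
Let $V\subset\C^n$ be an irreducible variety of codimension at least two, and let $X$ be an irreducible cone that spans $\C^n$. For generic $(\bm y,\bm x)\in V\times X$, there is no $c\ne0$ with $\bm y+c\bm x\in V$.
\end{lem}

\begin{proof}
Suppose otherwise. Then a component of $\{(\bm y,\bm x,c):c\ne0,\ \bm y+c\bm x\in V\}$ dominates $V\times X$. On a small neighborhood of a generic pair of smooth points, there is thus a holomorphic function $c\ne0$ with $\bm y'\eq\bm y+c(\bm y,\bm x)\bm x\in V$. Since $X$ spans $\C^n$, we may assume that $\bm x$ is not in the tangent space $T_{\bm y}V$.

For fixed $\bm x$, the differential $d\bm y'=d\bm y+\bm x\,dc$ is injective on $T_{\bm y}V$. The image of $\bm y\mapsto\bm y'$ therefore has the dimension of $V$. After passing to a smaller open set, $\bm y'$ is a smooth point of $V$ and $T_{\bm y'}V\subset T_{\bm y}V+\C\bm x$.

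Now fix $\bm y$ and vary $\bm x$. Then $c\,d\bm x+\bm x\,dc\in T_{\bm y'}V$, so $T_{\bm x}X\subset T_{\bm y}V+\C\bm x$. The map that sends $\bm x$ to its direction in $\C^n/T_{\bm y}V$ thus has zero differential and is locally constant. Since $X$ is irreducible, it lies in a subspace of dimension $\dim V+1<n$, which is a contradiction.
\end{proof}

We use only the off-diagonal lags of the given subgraph, so we may assume that it is all of $\HH$ and that $K=k$. Put $n=4(m-1)E$. For one source with parameters $(p,z,\bm w)\in(\C^\times)^{k+2}$, define
\[
\bm\chi(p,z,\bm w)\eq\big[p\,z^\tau w_i/w_j\big]\in\C^n,
\]
where $(i,j)$ runs over both orientations of the edges and $-(m-1)\le\tau\le m-2$. Let $X$ be the closure of the image of $\bm\chi$. It is an irreducible cone. Its dimension is at most $k+1$, because scaling $\bm w$ has no effect. It spans $\C^n$, because the entries of $\bm\chi$ are distinct monomials. Let $V$ be the closure of the set of sums of $L-1$ points of $X$. It is irreducible, and by (\ref{eq:count}) its codimension is at least two.

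Write $\bm\chi_l$ for the vector of source $l$. For $t\in\C$, the data determine the pencil
\[
\bm g(t)\eq\big[y_{ij,\tau+1}-t\,y_{ij\tau}\big]=\sum_{l=1}^L(z_l-t)\bm\chi_l .
\]
Clearly $\bm g(z_l)\in V$ for every $l$. We show that generically no other $t$ has this property.

Let $B\eq\{\eta\in\TT:\sum_l\bm\chi_l\in V\}$, and let $B_{\bm z,\bm u}$ be the set of $\bm p$ with $(\bm p,\bm z,\bm u)\in B$. We claim that, for generic $(\bm z,\bm u)$, this slice is empty or has dimension at most $L-2$. Otherwise $B$ has a component $B_0$ of codimension at most one in $\TT$ that dominates the space of $(\bm z,\bm u)$.

There is then an index $l$ such that generic values of all variables other than $p_l$ can be completed to a point of $B_0$. This is clear if $B_0=\TT$. If not, $B_0$ is the zero set of a Laurent polynomial. By dominance, that polynomial is not a monomial in $\bm p$ times a function of $(\bm z,\bm u)$. It thus contains two different powers of some $p_l$, and generically has a nonzero root in $p_l$. Now the pairs $(\bm y,\bm x)=(\sum_{i\ne l}\bm\chi_i,\bm\chi_l)$ with generic $\eta$ are dense in $V\times X$. Changing $p_l$ to the completing value gives $\bm y+c\bm x\in V$ with $c\ne0$. This contradicts Lemma~\ref{lem:segre} and proves the claim.

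If $\bm g(t)\in V$ and $t\notin\{z_1,\dots,z_L\}$, then $p_l=\tilde p_l/(z_l-t)$ for some $\tilde{\bm p}\in B_{\bm z,\bm u}$. For generic $(\bm z,\bm u)$, the vectors $\bm p$ of this form fill a set of dimension at most $L-1$. Hence, on a nonempty Zariski open subset of $\TT$, the $z_l$ are distinct and
\[
\{z_1,\dots,z_L\}=\{t\in\C:\bm g(t)\in V\}.
\]
The right side depends only on $Y^\circ$. The DOAs are thus determined, and Lemma~\ref{lem:stat}(a) applies.

Finally, choose a subgraph with $2E/k=\rho$. Since $k\ge\rho+1$, we have $(\rho-1)(k+1)\le\rho k=2E$. If $L\le(2m-2)(\rho-1)$, then $L(k+1)\le4(m-1)E$, which implies (\ref{eq:count}). \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{apx:upper}

Suppose that the Jacobian in Lemma~\ref{lem:stat}(c) has dependent rows at every point of $\TT$. We show that $L\le(r+\frac32)(\rho+1)$, which proves the theorem since $r+\frac32=2m+\frac12$. One dependency is differentiated to produce many others, and the bound follows by counting the roots of their determinant.

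Let $\Gamma\subset\Z^K$ consist of $\bm0$ and the differences $\bm e_i-\bm e_j$ of unit vectors, for both orientations of the edges of $\HH$. The entries of $Y$ are $\sum_lp_lz_l^\tau\bm u_l^\gamma$ with $\gamma\in\Gamma$, where $\bm u_l=[u_{kl}]_k$. Fix $p_l=1$ and distinct numbers $z_l\in\C^\times$. Regard the $u_{kl}$ as indeterminates, and let $\mathbb F$ be the field of rational functions in them.

Introduce new variables $z$ and $\bm w=[w_k]_k$, and put $D_k\eq w_k\,\partial/\partial w_k$. A \emph{relation} is an expression $h(z,\bm w)=\sum_{\gamma\in\Gamma}h_\gamma(z)\bm w^\gamma$, with $h_\gamma\in\mathbb F[z]$, such that
\begin{equation}\label{eq:relation}
h(z_l,\bm u_l)=0\quad\text{and}\quad(D_kh)(z_l,\bm u_l)=0\qquad\text{for all }k,l .
\end{equation}
A nonzero left null vector of the Jacobian over $\mathbb F$, with its lags shifted by $m-1$, is a nonzero relation $h$ of degree at most $r-1$ in $z$. Let $F\eq\{\gamma:h_\gamma\ne0\}$ be its support.

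We may assume that every $h_\gamma$ with $\gamma\in F$ has degree exactly $r-1$. Indeed, choose $t\in\C\setminus\{z_1,\dots,z_L\}$ with $h_\gamma(t)\ne0$ for all $\gamma\in F$. Replace $h(z,\bm w)$ by $z^{r-1}h(t+1/z,\bm w)$ and $z_l$ by $1/(z_l-t)$. This preserves (\ref{eq:relation}), and the $z_l$ remain distinct. Let $c_\gamma$ be the coefficient of $z^{r-1}$ in $h_\gamma$. It is nonzero exactly for $\gamma\in F$.

Let the derivation $\partial_k\eq\sum_lz_lu_{kl}\,\partial/\partial u_{kl}$ of $\mathbb F$ act on coefficients, and define
\[
J_k\eq\partial_k+zD_k .
\]
For any expression $g$ of the above form, the chain rule gives
\[
(J_kg)(z_l,\bm u_l)=\partial_k\big[g(z_l,\bm u_l)\big].
\]
Moreover, $J_k$ commutes with every $D_i$. Hence $J_k$ maps relations to relations. It does not enlarge the support. If $g$ has degree at most $s$ in $z$, then $J_kg$ has degree at most $s+1$, and its coefficient of $z^{s+1}$ is $D_k$ applied to the coefficient of $z^s$ in $g$.

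We now form $|F|$ relations supported in $F$.
\begin{itemize}
\item For each edge $\{i,j\}$ with at least one orientation $\gamma=\bm e_i-\bm e_j$ in $F$, take $-J_iJ_jh$. It has degree $r+1$ and leading coefficient $c_\gamma\bm w^\gamma+c_{-\gamma}\bm w^{-\gamma}$.
\item If both orientations are in $F$, also take $-J_i^2J_jh$. It has degree $r+2$ and leading coefficient $c_\gamma\bm w^\gamma-c_{-\gamma}\bm w^{-\gamma}$.
\item If $\bm0\in F$, take $z^2h-\frac12\sum_kJ_k^2h$. It has degree $r+1$ and leading coefficient $c_{\bm0}$.
\end{itemize}
Write them as the rows of an $|F|\times|F|$ matrix $\bm Q(z)$ over $\mathbb F[z]$, with columns indexed by $F$. The leading coefficients of the rows are linearly independent, and at most half of the rows have degree $r+2$. Thus $\det\bm Q$ is a nonzero polynomial of degree at most $(r+\frac32)|F|$.

Let $q\ge1$ be the rank of the vectors $(1,\gamma)$, $\gamma\in F$. By (\ref{eq:relation}), the kernel of $\bm Q(z_l)$ contains $[\bm u_l^\gamma]_{\gamma\in F}$ and $[\gamma_k\bm u_l^\gamma]_{\gamma\in F}$ for all $k$. These vectors span a space of dimension $q$. Hence $\det\bm Q$ vanishes to order at least $q$ at each $z_l$, and
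\begin{equation}\label{eq:degree}
Lq\le\big(r+\tfrac32\big)|F| .
\end{equation}

It remains to compare $|F|$ with $q$. Let the edges that have an orientation in $F$ form connected components with $k_i\ge2$ nodes and $E_i$ edges. Put $\epsilon=1$ if $\bm0\in F$ and $\epsilon=0$ otherwise. Then $q\ge\epsilon+\sum_i(k_i-1)$ and $|F|\le\epsilon+\sum_i2E_i$. Since
\[
\frac{2E_i}{k_i-1}=\frac{2E_i}{k_i}+\frac{2E_i}{k_i(k_i-1)}\le\rho+1,
\]
we obtain $|F|\le(\rho+1)q$. Together with (\ref{eq:degree}), this gives $L\le(r+\frac32)(\rho+1)$. \qed

\end{document}
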